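# Variational Autoencoders Pursue Constant Speed (Even Without the Diagonal)

Claude

*Autonomous unpublished manuscript*

## Abstract

A Variational Autoencoder (VAE) must choose among infinitely many decoders that generate the same data distribution. The standard explanation of this choice is the diagonal posterior, which favors orthogonal Jacobian columns. It predicts no preference for encoders with a full covariance matrix. We show that the Gaussian shape of the posterior is a second selection mechanism, and we compute its effect exactly. For data on a curved manifold and Lipschitz decoders, as the KL weight $\beta$ tends to zero, optimal VAEs are governed by an explicit energy that penalizes changes of speed along latent traversals. As a consequence, full-covariance VAEs recover isometrically embedded factors up to one affine map, stably under perturbations of the data. This yields PCA of the unrolled manifold under the standard prior, and ICA under a non-Gaussian product prior. An optimization error $o(\beta)$ suffices for these conclusions, and $O(\beta)$ does not.

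## 1. Introduction

The VAE [2] and the $\beta$-VAE [3] are widely used to learn latent coordinates for data. The likelihood alone says almost nothing about these coordinates. Composing the decoder with a transformation that preserves the prior leaves the likelihood unchanged, and such transformations can be highly nonlinear [4, 5]. Any preference among them must come from the restrictions placed on the encoder.

The encoder is restricted in two ways: its distributions are Gaussian, and their covariances are diagonal. Rolínek, Zietlow and Martius [1] showed that the second restriction promotes orthogonality of the decoder, in analogy with Principal Component Analysis (PCA). Their analysis linearizes the decoder and treats each data point separately. It therefore leaves open how the local pieces fit together, and which nonlinear map an optimal VAE learns.

In this paper, we answer this question for small $\beta$ by a variational principle. It comes from the first restriction. A decoder that changes speed along a straight latent line has a skewed posterior, which no Gaussian can match. We determine the exact price of this skewness and prove that it governs the optimizers of the loss. The diagonal restriction enters only as a side constraint.

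Our analysis has two features. (a) It concerns the exact loss and sequences of optimizers, whose decoders may depend on $\beta$ and oscillate at any scale. (b) It covers full and diagonal covariances, and fixed and learned priors, at once.

It follows that a nonlinear VAE can be identifiable with no diagonal approximation, no auxiliary variables and no added penalty.

## 2. Background

### 2.1 Variational Autoencoders

A *model* consists of a prior density $p$ on $\mathbb R^d$, a decoder $f\colon\mathbb R^d\to\mathbb R^n$, and an encoder $q_x=\mathcal N(\mu(x),\Sigma(x))$. The maps $\mu$ and $\Sigma\succ0$ are arbitrary measurable functions. The model is *diagonal* if every $\Sigma(x)$ is diagonal. The $\beta$-VAE loss with square error, divided by $\beta$, is

$$
\mathcal L_\beta=\mathbb E_X\Big[\tfrac1{2\beta}\,\mathbb E_{Z\sim q_X}|X-f(Z)|^2+D_{\rm KL}(q_X\,\|\,p)\Big].\tag{1}
$$

We write $\sigma=\sqrt\beta$ and let $B_R$ be the centered ball of radius $R$ in $\mathbb R^d$. The following assumptions hold throughout.

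- **(A1) Data.** $X$ lies on $M=F(\mathbb R^d)$, where $F\colon \mathbb R^d\to\mathbb R^n$ is smooth and bi-Lipschitz, and each of its derivatives of positive order is bounded. It has a continuous positive density $\rho$ on $M$, with $\mathbb E|\log\rho(X)|<\infty$.
- **(A2) Priors.** The prior belongs to a family $\mathcal P$ of positive densities whose logarithms form a compact subset of $C^2_{\rm loc}$. Each $p\in\mathcal P$ has finite moments of all orders and bounded $\nabla^2\log p$.
- **(A3) Decoders.** For a fixed nondecreasing function $L$, the decoder is $L(R)$-Lipschitz on every $B_R$.

The usual VAE has $\mathcal P=\{\mathcal N(0,I)\}$. The function $L$ may be arbitrarily large, and ReLU decoders are allowed.

### 2.2 Disentanglement

**Definition 1.** An *exact model* is a pair $(p,f)$ where $p\in\mathcal P$ and $f\colon\mathbb R^d\to M$ is locally Lipschitz, is injective outside a null set, and pushes $p$ forward to $\rho$.

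Each exact model defines a representation $f^{-1}(X)$. If $X=F(S)$ for generating factors $S$, the representation is disentangled when each coordinate depends on one factor only. For $d\ge2$, composing $F$ with distribution-preserving diffeomorphisms gives an infinite-dimensional family of entangled representations.

### 2.3 Speed and Latent Traversals

Let $G=Df^\top Df$. The traversal $t\mapsto f(z+tu)$ has squared speed $u^\top G(z+tu)u$. The derivative of this quantity at $t=0$ is the cubic form

$$
T(z;u)=\sum_{i,j,k}T_{ijk}u_iu_ju_k,\qquad T_{ijk}=\tfrac13(\partial_iG_{jk}+\partial_jG_{ki}+\partial_kG_{ij}).
$$

Derivatives are taken in the sense of distributions. Let $|T|_G$ be the Frobenius norm of $T$ in a $G$-orthonormal basis.

**Definition 2.** The *speed energy* of an exact model is

$$
\mathcal E(p,f)=\frac3{16}\int|T(z)|_G^2\,p(z)\,dz,\tag{2}
$$

with $\mathcal E=\infty$ if $T\notin L^2_{\rm loc}$.

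The energy vanishes exactly when all traversals have constant speed. This allows traversals to turn, so the following rigidity is not immediate.

**Proposition 1 (Constant speed forces linearity).** *Let $g\colon\mathbb R^d\to\mathbb R^d$ be locally Lipschitz and injective outside a null set, with $|\det Dg|$ locally bounded away from zero. If $T=0$ for $G=Dg^\top Dg$, then $g$ is affine.*

### 2.4 Related work

Lucas et al. [6] made the link between linear VAEs and PCA exact. The closest nonlinear result is that of Reizinger et al. [7]. For a fixed decoder and a diagonal encoder, they identify the small-noise limit of the variational gap with the contrast of independent mechanism analysis [8, 9]. We compute the next order, and we allow the decoder to vary with the noise. Allen [10] and Nakagawa et al. [11] derive further geometric properties from the diagonal posterior. Dai and Wipf [12] show that the gap can be made to vanish in the limit.

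The idea that the variational family can restore uniqueness appears in Kumar and Poole [13]. Shekhovtsov et al. [14] show that an exactly tight bound with exponential families forces generalized linear models.

Identifiability of isometric generators is due to Horan et al. [15], with robust versions in [16, 17]. These results require the *learned* map to be isometric or nearly so. Here that property follows from the VAE loss. A penalty related to (2) is added by hand in [18].

Several tools are borrowed. The role of third derivatives in Gaussian variational approximation is known [19], as is their dependence on the parametrization [20]. The scheme of compactness, lower bound and recovery sequence follows the derivation of plate theory [21]. Our compactness step is a discrete form of velocity averaging [22].

## 3. Results

### 3.1 The problem with the leading order

For a fixed smooth exact model and a diagonal encoder, the limiting variational gap is

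$$
\tfrac12\,\mathbb E\log\frac{\prod_iG_{ii}}{\det G}.
$$

This is the orthogonality mechanism of [1, 7]. It cannot distinguish two decoders with orthogonal columns. With a full covariance matrix the term disappears, and all smooth exact models tie. To break these ties we must know the loss to accuracy $o(\beta)$.

### 3.2 Reformulating the loss

At this accuracy the curvature of $M$ contributes to the loss. We first separate its contribution from that of the representation. Given a function $b$ on $M$, define densities on $M\times\mathbb R^d$ by

$$
P(x,z)=\frac{p(z)\,e^{-\beta b(x)}}{(2\pi\beta)^{d/2}}\,e^{-|x-f(z)|^2/2\beta},\qquad Q(x,z)=\rho(x)\,q_x(z).
$$

Put $r=\log(P/Q)$. The *excess loss* is

$$
\Delta_\beta=-\int Qr=\mathcal L_\beta+\mathbb E\log\rho(X)+\tfrac d2\log(2\pi\beta)+\beta\,\mathbb E\,b(X).
$$

It differs from (1) by a constant that does not depend on the model. We also set

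$$
D=\int Q\,(e^r-1-r)\ \ge\ \int(\sqrt P-\sqrt Q)^2.\tag{3}
$$

Let $H$ be the mean curvature vector of $M$, that is, the trace of its second fundamental form.

**Proposition 2.** *There is a bounded Lipschitz function $b$, depending only on $M$, such that the following hold for small $\beta$.*

*(a) Every model satisfies*

$$
\Delta_\beta\ge D-C\sigma^3\qquad\text{and}\qquad\int p\,\min\{1,\operatorname{dist}(f,M)^2/\beta\}\le C(\Delta_\beta+\beta).
$$

*(b) If $f=f_0+\frac\beta2H(f_0)$ and $f_0$ takes values in $M$, then $\Delta_\beta=D+O(\sigma^3)$.*

We fix this $b$ from now on.

### 3.3 The main result

> **Gaussian posteriors push the decoder toward constant speed along every latent line.**

**Theorem 1 (Main result).**

*(a) Consider models $(p_\beta,f_\beta,\mu_\beta,\Sigma_\beta)$ with $\Delta_\beta\le C\beta$ along a sequence $\beta\to0$. Along a subsequence, $(p_\beta,f_\beta)$ converges locally uniformly to an exact model $(p,f)$, and*

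$$
\liminf\Delta_\beta/\beta\ \ge\ \mathcal E(p,f).
$$

*Moreover, in probability,*

$$
\mu_\beta(X)\to f^{-1}(X),\qquad \Sigma_\beta(X)/\beta\to G(f^{-1}(X))^{-1}.
$$

*If the models are diagonal, then $G$ is diagonal almost everywhere.*

*(b) Let $(p,f)$ be an exact model of finite energy with $f$ bi-Lipschitz. For the prior $p$ and the decoders $f+\frac\beta2H(f)$, there are encoders with*

$$
\Delta_\beta/\beta\to\mathcal E(p,f).
$$

*They can be taken diagonal if $G$ is diagonal.*

Call $(p,f)$ a *competitor* if it is as in (b) and $\operatorname{Lip}f<L(0)$. The decoders in (b) then satisfy (A3) for small $\beta$. Combining the two parts gives the selection principle.

**Corollary 1.** *Suppose that a competitor exists. Every sequence of models within $o(\beta)$ of the optimal loss has a subsequence converging to an exact model whose energy is at most that of every competitor. The same holds for diagonal models, with competitors restricted to diagonal $G$.*

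A few remarks are in order.

- The theorem assumes neither that the data have independent factors nor that they have an orthogonal or isometric generator.
- The limit in (a) has square integrable $T$, although no second derivatives of the $f_\beta$ are controlled.
- Suppose (A3) is replaced by the constraint that $f_\beta$ is $(L_0+\sqrt\beta)$-bi-Lipschitz. Then Theorem 1 states that $\Delta_\beta/\beta$, minimized over encoders, $\Gamma$-converges to $\mathcal E$ on the $L_0$-bi-Lipschitz exact models. The optimal excess loss is then $\beta\min\mathcal E+o(\beta)$ whenever this minimum is finite.

### 3.4 Identifiability without the diagonal

Now let $X=F(S)$, where $S$ has density $p_0\in\mathcal P$. Fix a positive definite matrix $\Lambda$ with $\|\Lambda\|<L(0)^2$. The condition $DF^\top DF\equiv\Lambda$ means that the factors are mixed linearly and the result is bent into $\mathbb R^n$ without stretching. We measure the error of a model by

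$$
\operatorname{err}=\inf_{A,a}\ \mathbb E\min\Big\{1,\ |\mu(X)-AS-a|+\big|\Sigma(X)/\beta-A\Lambda^{-1}A^\top\big|\Big\}.
$$

The infimum runs over invertible affine maps for which $AS+a$ has a density in $\mathcal P$.

**Theorem 2 (Affine identifiability).** *For every $\eta>0$ there is $\varepsilon>0$, depending only on $\eta,\mathcal P,p_0,\Lambda,L$, with the following property. Suppose that $F$ satisfies (A1) and*

$$
\sup|DF^\top DF-\Lambda|\le\varepsilon,\qquad\mathcal E(p_0,F)\le\varepsilon.
$$

*Then, for all sufficiently small $\beta$, every full-covariance model within $\varepsilon\beta$ of the optimal loss has $\operatorname{err}\le\eta$.*

The theorem allows intrinsically curved manifolds and dependent factors. When the metric is exactly constant, the prior determines what remains of the affine ambiguity.

**Corollary 2 (PCA and ICA).** *Let $DF^\top DF\equiv\Lambda$, and consider full-covariance models within $o(\beta)$ of the optimal loss. Then $\operatorname{err}\to0$. Moreover:*

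*(a) Let $\mathcal P=\{\mathcal N(0,I)\}$ and $\Lambda=\operatorname{diag}(\lambda_1>\dots>\lambda_d)$. Let the columns of $V$ be unit eigenvectors of $\Sigma(X')$ at one independent sample $X'$, ordered by increasing eigenvalue. Then $V^\top\mu(X)\to S$ in probability, up to signs of coordinates that do not depend on $X$.*

*(b) Let $\mathcal P$ consist of product densities, and let at most one $S_i$ be Gaussian. Then $\mu(X)$ recovers $S$ in probability, up to permutation, scaling and shift of the coordinates.*

*Proof.* Theorem 2 applies for every $\eta$. In (a), the admissible maps have $a=0$ and $A$ orthogonal. The matrix $A\Lambda^{-1}A^\top$ has a fixed simple spectrum, and its eigenvectors are the columns of $A$. Hence $V$ approaches $A$ up to signs.

For (b) we use Comon's theorem [23]: if $S$ and $AS$ both have independent nondegenerate coordinates, $A$ is invertible, and at most one $S_i$ is Gaussian, then $A$ is a scaled permutation. ∎

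In (a), the $S_i$ are the normalized principal components of the unrolled data $\Lambda^{1/2}S$. So the encoder finds the principal directions without the diagonal restriction, and stores them in its covariance.

The tolerance $o(\beta)$ is sharp. Let $\phi$ be any compactly supported diffeomorphism that preserves $p_0$ and has $\operatorname{Lip}(F\circ\phi)<L(0)$. By Theorem 1, models within $O(\beta)$ of the optimum can converge to the representation $\phi^{-1}(S)$.

## 4. Proof outline

The full proofs are in the Supplementary Material. Here we explain the two main ideas.

### 4.1 Pricing skewness

Take a smooth decoder and the data point $x=f(z)$. In the variable $u$ given by $z'=z+\sigma u$, the log-posterior is $-K/2$ up to a constant and the prior term, where

$$
K(z,u)=\frac{|f(z+\sigma u)-f(z)|^2}{\sigma^2}=u^\top Gu+\frac\sigma2\,T(z;u)+O(\sigma^2).
$$

A Gaussian can match the quadratic part of this expression but not the cubic term $-\sigma T/4$. The Hermite expansion gives, for every center $v$,

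$$
\min_{\deg t\le2}\ \mathbb E_{u\sim\mathcal N(v,G^{-1})}\big(T(z;u)-t(u)\big)^2=6\,|T|_G^2.\tag{4}
$$

A small KL divergence is about half the mean square of the log-ratio. The cost is therefore $\frac12\cdot\frac\beta{16}\cdot6|T|_G^2$, which explains (2).

### 4.2 Ruling out oscillations

This Taylor expansion is not available for optimizers. Their Jacobians may change on the scale $\sigma$, and one must exclude that such oscillations lower the loss. We use instead the exact identity

$$
K(z,-u)=K(z-\sigma u,u).\tag{5}
$$

It turns the odd part of $K$ in $u$ into a difference quotient in $z$. Near-Gaussianity, a property of each posterior separately, thus becomes an approximate conservation law along latent lines. Averaging this law over directions gives strong convergence of the local metrics. Passing to the limit in (5) then produces $T$.

## 5. Examples

**A swirl.** Let the data and the prior be $\mathcal N(0,I_2)$, and let $f$ rotate $z$ by the angle $\tau|z|^2/2$. This is the classical obstruction to nonlinear ICA [4]. Here $T(z;u)=2\tau|u|^2(z^\perp\!\cdot u)+O(\tau^2)$, so $\mathcal E=2\tau^2+O(\tau^3)$. The likelihood does not depend on $\tau$, but the full-covariance VAE penalizes it.

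**A corrugated sheet.** Let $\gamma$ parametrize the graph of the sine function by arclength. Let $\ell_1,\ell_2\in\mathbb R^2$ be linearly independent, and put $F(s)=(\gamma(\ell_1\cdot s),\ \ell_2\cdot s)\in\mathbb R^3$. Take independent logistic factors and the matching prior. By Corollary 2(b), the optimal full-covariance VAE disentangles.

If $\Lambda=\ell_1\ell_1^\top+\ell_2\ell_2^\top$ is not diagonal, Theorem 1(a) shows that diagonal models converging to the same representation have $\Delta_\beta/\beta\to\infty$. Here the diagonal restriction works against the true factors.

## 6. Discussion

We determined the functional that selects the representation of a Gaussian VAE at small $\beta$. The two restrictions on the encoder play different roles. Diagonality constrains the Jacobian at each point, while Gaussianity couples the Jacobians at different points. On flat data with a well-specified prior, Gaussianity alone removes every nonlinear ambiguity. This is compatible with the low scores of the full-covariance control in [1], since those scores are sensitive to one global rotation.

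The results have limits. They are asymptotic and give no rate. They concern global optimizers with the correct latent dimension and a Lipschitz bound independent of $\beta$. Data with boundary, such as uniformly distributed factors, are not covered. Whether the minimizer of $\mathcal E$ is unique up to symmetry for strongly curved data remains open.

# Supplementary Material

## A. Proofs

Constants $c,C>0$ do not depend on $\beta$. A *quadratic* is a polynomial of degree at most two. By (A1), if $\nu$ is normal to $M$ at $x$, then

$$
|\nu\cdot(x'-x)|\le C|\nu|\,|x'-x|^2\qquad(x'\in M).\tag{6}
$$

In particular, $x$ is the nearest point of $M$ to $x+\nu$ when $|\nu|$ is small.

### A.1 Technical lemmas

**Lemma 1.** *(i) If $E\subset B_R$ has at least half the measure of $B_R$, then the coefficients of any quadratic $t$ are bounded by $C_R\|t\|_{L^2(E)}$.*

*(ii) Let $a$ range over a bounded set of Lipschitz functions on $B_R$, let $t$ be a quadratic, and put $\kappa=\|e^{a/2}-e^{t/2}\|_{L^2(B_R)}$. For small $\kappa$ we have $\|a-t\|_{L^2}\le C\kappa$. Also $\sup|a-t|\to0$ uniformly as $\kappa\to0$.*

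*Proof.* The quadratics of norm one form a compact set, and each has a null zero set. Hence, for some $c$, each satisfies $|t|\ge c$ on three quarters of $B_R$. This gives (i).

In (ii), Chebyshev's inequality gives $|a-t|\le1$ on half of $B_R$. By (i), the coefficients of $t$ are bounded. The exponential is bi-Lipschitz on bounded sets, which gives the $L^2$ bound. The uniform bound follows because $a-t$ has a bounded Lipschitz constant. ∎

**Lemma 2.** *Let $g$ be a locally Lipschitz map from $\mathbb R^d$ to a $d$-dimensional submanifold, pushing a positive density $p$ to a positive density $\rho$. Suppose that $Dg^\top Dg\preceq G$ and $\sqrt{\det G}=p/\rho(g)$ almost everywhere. Then $Dg^\top Dg=G$ almost everywhere, and $g$ is injective outside a null set.*

*Proof.* Let $j=\sqrt{\det Dg^\top Dg}$. For compact $E$, the area formula gives

$$
\int_E\rho(g)\,j\ \ge\ \int_{g(E)}\rho\ \ge\ \int_Ep.
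$$

Thus $j\ge\sqrt{\det G}$, which forces equality of the two matrices. The multiplicity $\#g^{-1}(x)$ is at least one for $\rho$-almost every $x$, and its $\rho$-integral is $\int\rho(g)j=1$. So it equals one almost everywhere. The preimage of the exceptional set is null. ∎

The area formula also shows that every exact model satisfies $\sqrt{\det G}=p/\rho(f)$.

**Lemma 3 (Korn's inequality).** *If a symmetric matrix field $V$ and its symmetrized gradient lie in $L^2(\mathbb R^d)$, then $\|\nabla V\|_2^2\le3\|\operatorname{sym}\nabla V\|_2^2$.*

*Proof.* Apply Plancherel's theorem and the identity $|\operatorname{sym}(\omega\otimes\hat V)|^2=\frac13|\omega|^2|\hat V|^2+\frac23|\hat V\omega|^2$. ∎

### A.2 Proof of Proposition 2

By the definitions, $\Delta_\beta=D+1-\int p(z)\,I(f(z))\,dz$, where

$$
I(y)=(2\pi\beta)^{-d/2}\int_Me^{-\beta b(x)-|x-y|^2/2\beta}\,dx.
$$

Let $x_0=F(s_0)$ be a point of $M$ nearest to $y$. Put $\tilde\nu=(y-x_0)/\sigma$ and $\zeta=\tilde\nu-\frac\sigma2H(x_0)$. We will choose $b$ so that, uniformly in $y$,

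$$
I(y)=e^{-|\zeta|^2/2}+O\big(\sigma^3+\sigma\min\{1,|\zeta|^2\}\big).\tag{7}
$$

This gives $1-I\ge c\min\{1,|\zeta|^2\}-C\sigma^3$. Since $|\tilde\nu|^2\le2|\zeta|^2+C\beta$, part (a) follows. In part (b) we have $\zeta=0$.

To prove (7), substitute $x=F(s_0+\sigma\xi)$. Since $x_0$ is nearest, $|x-y|\ge\max\{|y-x_0|,\frac12|x-x_0|\}$. Hence

$$
|x-y|^2/\beta\ \ge\ \tfrac12|\tilde\nu|^2+c|\xi|^2.\tag{8}
$$

Up to an error $O(\sigma^3)$, we may therefore assume $|\tilde\nu|,|\xi|\le\log(1/\sigma)$. The vector $\tilde\nu$ is orthogonal to the range of $F'=DF(s_0)$. By Taylor expansion, the integrand, including the volume element but omitting $e^{-\beta b}$, equals

$$
e^{-|\tilde\nu|^2/2}\,\mathcal N\big(\xi;0,(F'^\top F')^{-1}\big)\Big(1+\sigma a_1+\sigma^2a_2+O\big(\sigma^3(1+|\xi|+|\tilde\nu|)^9\big)\Big).
$$

Here $a_1$ is $\frac12\tilde\nu\cdot D^2F(\xi,\xi)$ plus a polynomial that is odd in $\xi$. The polynomial $a_2$ has degree at most two in $\tilde\nu$. All coefficients are bounded Lipschitz functions of $s_0$.

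The Gaussian mean of $a_1$ is $\frac12\tilde\nu\cdot H(x_0)$. That of $a_2$ is $b_0(x_0)+O(|\tilde\nu|+|\tilde\nu|^2)$, with $b_0$ bounded and Lipschitz. Set $b=b_0+|H|^2/8$. Replacing $b(x)$ by $b(x_0)$ costs $O(\sigma^3)$. Both $I(y)$ and $e^{-|\zeta|^2/2}$ now equal

$$
e^{-|\tilde\nu|^2/2}\Big(1+\tfrac\sigma2\tilde\nu\cdot H-\tfrac{\sigma^2}8|H|^2\Big)+O\big(\sigma^3+\sigma^2\min\{1,|\tilde\nu|\}\big).
$$

Finally, $|\tilde\nu|\le|\zeta|+C\sigma$ and $2\sigma^2t\le\sigma^3+\sigma t^2$ give (7). ∎

### A.3 Proof of Theorem 1(a)

**Proof strategy:** We show that $K$ is within $O(\sigma)$ of a quadratic in $u$ (Step 1). We then extract local metrics, prove that they converge strongly, and identify their limit (Steps 2–4). The sharp lower bound follows by weak lower semicontinuity (Step 5). We pass to subsequences freely and assume that the values of $\sigma$ are summable.

**Initial considerations:** Put

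$$
h(x)=\int(\sqrt P-\sqrt Q)^2dz,\qquad\bar P(x)=\int P\,dz,
$$

so that $|\sqrt{\bar P}-\sqrt\rho|^2\le h$. Write $f_\beta(z)=F(s_\beta(z))+\nu(z)$, where $F(s_\beta(z))$ is a measurably chosen nearest point of $M$. Proposition 2 and (3) give

$$
\int_Mh\le C\beta,\qquad\int p_\beta\min\{1,|\nu|^2/\beta\}\le C\beta.\tag{9}
$$

In particular, $\int|P-Q|\to0$.

By (A2), $p_\beta\to p\in\mathcal P$ locally uniformly, and hence in $L^1$ by Scheffé's lemma. By (7) and (9), the $z$-marginal of $P$ also tends to $p$ in $L^1$. By (8), the $P$-mass of $\{|x-f_\beta(z)|>\epsilon\}$ tends to zero for each $\epsilon>0$. So under $Q$, the law of $Z$ tends to $p$ in total variation, and $X-f_\beta(Z)\to0$ in probability.

With (A3), this bounds $f_\beta(0)$. By the Arzelà–Ascoli theorem, $f_\beta\to f$ locally uniformly. The limit pushes $p$ to $\rho$, and it takes values in $M$ because $M$ is closed. Consequently, $F'_\beta=DF(s_\beta)$ converges locally uniformly to $F'=DF(F^{-1}\circ f)$.

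For $z,\xi,u\in\mathbb R^d$, define

$$
x=F(s_\beta(z)+\sigma\xi),\qquad y=\frac{x-f_\beta(z)}\sigma=F'_\beta\xi-\frac{\nu(z)}\sigma+O(\sigma|\xi|^2),
$$

$$
\delta(z,u)=\frac{f_\beta(z+\sigma u)-f_\beta(z)}\sigma,\qquad K=|\delta|^2.
$$

In these coordinates,

$$
\begin{aligned}
\sigma^dP(x,z+\sigma u)&=(2\pi)^{-d/2}e^{-\beta b(x)}\,p_\beta(z+\sigma u)\,e^{-|y-\delta|^2/2},\\
\sigma^dQ(x,z+\sigma u)&=\rho(x)\,\mathcal N\big(u;\ (\mu_\beta(x)-z)/\sigma,\ \Sigma_\beta(x)/\beta\big).
\end{aligned}\tag{10}
$$

We regard $r=r(x,z+\sigma u)$ as a function of $(z,\xi,u)$. On bounded sets, (A2) gives

$$
r=y\cdot\delta-\tfrac12K+(\text{a quadratic in }u)+O(\beta).\tag{11}
$$

**Step 1: The posteriors are nearly Gaussian.** Fix $R\ge2$ and let $z,\xi,u\in B_R$. Constants may depend on $R$. By (9), the set $\{|\nu(z)|>\sigma\}$ has measure $O(\beta)$. Outside this set, $\sigma^dP(x,z)\ge c$, and $x$ stays in a compact set $M'\subset M$. Changing variables from $\xi$ to $x$ and using $\bar P\le2\rho+2h$, we obtain

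$$
\iint_{|\nu(z)|\le\sigma}\min\{1,h(x)\}\,d\xi\,dz\ \le\ C\int_{M'}\min\{1,h\}\,\bar P\ \le\ C\beta.\tag{12}
$$

Call $(z,\xi)$ *good* if $|\nu(z)|\le\sigma$ and $h(x)\le\sigma$. The other pairs in $B_R\times B_R$ have measure $O(\sigma)$. By the Borel–Cantelli lemma, almost every pair is eventually good. Lemma 1(ii), applied to (10), shows that on good pairs

$$
\|r(z,\xi,\cdot)\|_{L^2(B_R)}^2\le Ch(x),\qquad\sup_{u\in B_R}|r|\to0\ \text{ uniformly}.\tag{13}
$$

Let $\Pi$ be the projection of $L^2(B_R)$ onto the orthogonal complement of the quadratics. Whenever $|\nu(z)|\le\sigma$,

$$
\|\Pi(y\cdot\delta-\tfrac12K)\|^2\le C\min\{1,h(x)\}+C\beta^2.
$$

For small $h(x)$ this follows from Lemma 1(ii) and (11). Otherwise it holds because the left side is bounded.

Replace $y$ by $F'_\beta\xi$ and integrate over $z$ and $\xi$, using (9) and (12). The cross term is odd in $\xi$ and vanishes. The set $\{|\nu|>\sigma\}$ contributes $O(\beta)$, since $\delta$ is bounded. This bounds $\Pi K$ and the tangential part of $\Pi\delta$ by $O(\sigma)$ in $L^2(dz\,du)$.

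By (6) and the boundedness of $\delta$, the part of $\delta$ normal to $M$ at $F(s_\beta(z))$ satisfies

$$
|\delta^\perp|\le C\big(\sigma+\min\{1,|\nu(z)|/\sigma\}+\min\{1,|\nu(z+\sigma u)|/\sigma\}\big).
$$

Using (9) again, we conclude that

$$
\int_{B_R}\big(\|\Pi K\|^2+\|\Pi\delta\|^2+\|\delta^\perp\|^2\big)\,dz\le C\beta.\tag{14}
$$

**Step 2: Local metrics.** Define the locally bounded symmetric matrices

$$
G_\beta(z)_{ij}=\tfrac12\big(K(z,e_i+e_j)-K(z,e_i)-K(z,e_j)\big).
$$

We claim that for almost every $(z,\xi)$, locally uniformly in $u$,

$$
K-u^\top G_\beta u\to0,\qquad\det G_\beta\to\big(p/\rho(f)\big)^2,\tag{15}
$$

$$
\beta\,\Sigma_\beta(x)^{-1}-G_\beta(z)\to0,\qquad\mu_\beta(x)\to z.\tag{16}
$$

By summability, almost every $z$ has three properties: $\nu(z)/\sigma\to0$; $\delta^\perp(z,\cdot)\to0$ in $L^2_{\rm loc}$; and $(z,\xi)$ is eventually good for almost every $\xi$. Fix such a $z$. Every subsequence has a further subsequence along which $\delta(z,\cdot)$ converges locally uniformly to a map $\delta_\infty$. This map takes values in the range of $F'$.

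By (11) and (13), $F'\xi\cdot\delta_\infty-\frac12|\delta_\infty|^2$ is a quadratic for almost every $\xi$. Hence $|\delta_\infty|^2$ and all components of $\delta_\infty$ are quadratics. Since $\delta_\infty(0)=0$, it follows that $\delta_\infty(u)=Ju$ for a matrix $J$. Thus $G_\beta\to J^\top J$.

The logarithm of the second line of (10) now converges coefficientwise to the logarithm of

$$
(2\pi)^{-d/2}\,p(z)\,e^{-|F'\xi-Ju|^2/2}.
$$

This function is integrable by Fatou's lemma. So $J$ is injective, and its range contains $F'\xi$. The covariances, means and masses of the Gaussians in (10) therefore converge. This gives (16) and $\rho(f(z))=p(z)/\sqrt{\det J^\top J}$. Since the initial subsequence was arbitrary, the claim follows.

**Step 3: The local metrics converge strongly.** Put

$$
\Phi(z,u)=K(z,2u)+K(z-\sigma u,2u)-2K(z,u).
$$

By (5),

$$
\Phi(z,u)-\Phi(z-\sigma u,u)=K(z,2u)-K(z,-2u)-2\big(K(z,u)-K(z,-u)\big).
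$$

The right side vanishes if $K(z,\cdot)$ is a quadratic. By (14), it is $O(\sigma)$ in $L^2(B_R\times B_1)$.

By (15), $K(z,2u)-4K(z,u)\to0$ in $L^2_{\rm loc}(dz\,du)$. This remains true after the measure-preserving substitution $z\mapsto z-\sigma u$. Together with (5) and (15), it shows that $\Phi-6u^\top G_\beta u\to0$ in $L^2_{\rm loc}$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ and take Fourier transforms in $z$. Since $\chi$ is Lipschitz and $\Phi$ is locally bounded,

$$
\int_{B_1}\int|1-e^{-i\sigma u\cdot\omega}|^2\,|\widehat{\chi\Phi}(\omega,u)|^2\,d\omega\,du\le C\beta.
$$

Fix $N\ge1$. The set of $u\in B_1$ with $|1-e^{-i\sigma u\cdot\omega}|<N\sigma$ is covered by $O(1+\sigma|\omega|)$ slabs of width $O(N/|\omega|)$. For $|\omega|\ge CN$ and small $\sigma$, its complement has at least half the measure of $B_1$. Apply Lemma 1(i) on this complement to the real and imaginary parts of $u^\top\widehat{\chi G_\beta}(\omega)u$. We obtain

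$$
\limsup_{\beta\to0}\int_{|\omega|\ge CN}|\widehat{\chi G_\beta}|^2\,d\omega\le C/N^2.
$$

The fields $\chi G_\beta$ are bounded and have a common compact support, so they are precompact in $L^2$. Along a subsequence, $G_\beta\to G$ in $L^2_{\rm loc}$ and almost everywhere.

**Step 4: The limit is an exact model.** We have $\delta\rightharpoonup Df\,u$ weakly and $|\delta|^2\to u^\top Gu$ strongly in $L^2_{\rm loc}$. Hence $Df^\top Df\preceq G$. By (15) and Lemma 2, $G=Df^\top Df$ and $(p,f)$ is exact. The norms of $\delta$ therefore converge, so $\delta\to Df\,u$ strongly. We may assume that it also converges almost everywhere.

By (8), the density of $P$ in the coordinates $(z,\xi)$ is at most $Cp_\beta(z)e^{-c|\xi|^2}$. So (16) holds in $P$-measure, and hence in $Q$-probability:

$$
\mu_\beta(X)-Z\to0,\qquad\Sigma_\beta(X)/\beta-G(Z)^{-1}\to0.
$$

We know that $X-f(Z)\to0$ in probability, that $X\sim\rho$, and that the law of $f(Z)$ tends to $\rho$ in total variation. By Lusin's theorem, $\psi(X)-\psi(f(Z))\to0$ in probability for every measurable $\psi$. Taking $\psi=f^{-1}$ and $\psi=G(f^{-1})^{-1}$ proves the statements about the encoder. If every $\Sigma_\beta$ is diagonal, then so is $G$, by (16).

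**Step 5: The lower bound.** We write

$$
D=\iiint\frac{P(x,z)\,P(x,z')}{\bar P(x)}\,\Big(1-(1+r)e^{-r}\Big)\,dx\,dz\,dz',\qquad r=r(x,z').
$$

The bracket is nonnegative and equals $r^2/2+O(r^3)$ near zero. Use the coordinates $(z,\xi,u)$, with $z'=z+\sigma u$. On good pairs, the weight is locally bounded. By (10) and Step 4, it converges almost everywhere to a weight $W$. Define $v$ by $Df\,v=F'\xi$. Since $p/\rho(f)=\sqrt{\det G}$,

$$
W\,d\xi\,du=p(z)\,\mathcal N(v;0,G^{-1})\,\mathcal N(u;v,G^{-1})\,dv\,du.
$$

By (12) and (13), $\sigma^{-1}r\,\mathbf 1_{\rm good}$ is bounded in $L^2_{\rm loc}$. Let $r_0$ be its weak limit along a subsequence. Uniform smallness in (13) and weak lower semicontinuity on each bounded box give

$$
\liminf\frac{\Delta_\beta}\beta\ \ge\ \liminf\frac D\beta\ \ge\ \frac12\int r_0^2\,W.\tag{17}
$$

It remains to identify enough of $r_0$. Let $\theta(u)$ be bounded, compactly supported and orthogonal to all quadratics. By (14), the functions

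$$
\delta_\theta=\sigma^{-1}\!\int\theta\,\delta\,du,\qquad K_\theta=\sigma^{-1}\!\int\theta\,K\,du
$$

are bounded in $L^2_{\rm loc}(dz)$. For $\chi\in C^\infty_c$, Taylor expansion of $\chi$ gives

$$
\int\chi\,\delta_\theta\,dz=\sigma^{-2}\iint f_\beta(z)\,\theta(u)\,\chi(z-\sigma u)\,du\,dz=O(\sigma).
$$

So $\delta_\theta\rightharpoonup0$. Also $y\mathbf 1_{\rm good}\to F'\xi$ almost everywhere, with local bounds. By (11), $\int\theta r_0\,du$ is the weak limit of $-K_\theta/2$. In particular, it does not depend on $\xi$.

If $\theta$ is odd, then (5) gives

$$
K_\theta=\frac12\int\theta(u)\,\frac{K(z,u)-K(z-\sigma u,u)}\sigma\,du\ \longrightarrow\ \frac12\int\theta(u)\,T(z;u)\,du
$$

in the sense of distributions. Such $\theta$ separate cubic forms, so $T\in L^2_{\rm loc}$.

For general $\theta$, apply this to $\theta(u)-\theta(-u)$ and use the independence of $\xi$. Taking a countable dense family of $\theta$ on each ball, we find that for almost every $(z,\xi)$,

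$$
\tfrac12\big(r_0(z,\xi,u)-r_0(z,-\xi,-u)\big)=-\tfrac14T(z;u)+(\text{a quadratic in }u).
$$

The reflection $(\xi,u)\mapsto(-\xi,-u)$ preserves $W$. So the left side has $L^2(W)$-norm at most that of $r_0$. By (4), the right side of (17) is at least

$$
\frac12\cdot\frac6{16}\int|T|_G^2\,p=\mathcal E(p,f).\qquad\blacksquare
$$

### A.4 Proof of Theorem 1(b)

**Regularity:** We first show that $D^2f\in L^2(p)$. The matrices $G$ and $G^{-1}$ are bounded, and $|\nabla\log p|\le C(1+|z|)$. Lemma 3, applied to $\sqrt p\,G$, gives $\nabla G\in L^2(p)$.

The image of $f$ is closed and has full measure, so $f$ is a bi-Lipschitz chart of $M$. In this chart, the identity $\Delta_Mx=H$ for the Laplace–Beltrami operator holds weakly as

$$
\operatorname{div}(a\nabla f)=\sqrt{\det G}\,H(f),\qquad a=\sqrt{\det G}\,G^{-1}.
$$

The matrix $a$ is bounded, uniformly elliptic and in $W^{1,2}_{\rm loc}$. Both $\nabla f$ and the right side are bounded. Hence the difference quotients of $f$ solve uniformly elliptic equations with right sides bounded in $W^{-1,2}_{\rm loc}$. Caccioppoli's inequality gives $f\in W^{2,2}_{\rm loc}$.

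The product rule now yields

$$
2\,\partial_{ij}f\cdot\partial_kf=\partial_iG_{jk}+\partial_jG_{ik}-\partial_kG_{ij}.
$$

The normal part of $\partial_{ij}f$ is the second fundamental form of $M$ evaluated at $(\partial_if,\partial_jf)$, which is bounded. Therefore $|D^2f|\le C(1+|\nabla G|)$, as required.

**The encoders:** Let $m$ be a bounded measurable vector field. For $x=f(z)$, set

$$
q_x=\mathcal N\big(z+\beta m(z),\ \beta\,G(z)^{-1}\big).
$$

This encoder is diagonal if $G$ is. Parametrize pairs of data and latent points as $(f(z),z+\sigma u)$. In the coordinates $(z,u)$, the densities of $P$ and $Q$ satisfy

$$
\tilde P\le Cp(z+\sigma u)e^{-c|u|^2},\qquad\tilde Q=p(z)\,\mathcal N(u;\sigma m,G^{-1})\le Cp(z)e^{-c|u|^2}.
$$

For almost every $(z,u)$, the difference quotient $\delta=(f(z+\sigma u)-f(z))/\sigma$ satisfies

$$
\delta=Df\,u+\sigma e_\sigma,\qquad e_\sigma=\int_0^1(1-t)\,D^2f(z+t\sigma u)(u,u)\,dt.
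$$

By (6), $|\delta\cdot H(f(z+\sigma u))|\le C\sigma|u|^2$. The factors $\sqrt{\det G}$ in $\tilde P$ and $\tilde Q$ cancel, and we get

$$
\frac r\sigma=(\nabla\log p-Gm)\cdot u-\tfrac12\,e_\sigma\cdot(\delta+Df\,u)+O\big(\sigma(1+|u|^2)\big).
$$

Let $\Omega_\sigma=\{|z|,|u|\le\sigma^{-1/4}\}$. On this set, $p(z+t\sigma u)/p(z)\to1$ uniformly for $t\in[0,1]$. Translations act continuously on $\sqrt p\,D^2f\in L^2$. Moreover, $|\delta|\le C|u|$, and $\delta\to Df\,u$ almost everywhere. Since $2D^2f(u,u)\cdot Df\,u=T(z;u)$, we obtain

$$
\mathbf 1_{\Omega_\sigma}\frac r\sigma\ \longrightarrow\ r_1=(\nabla\log p-Gm)\cdot u-\tfrac14T(z;u)\quad\text{in }L^2\big(p(z)e^{-c|u|^2}\big).
$$

The integrand of $D$ equals $r^2$ times $\tilde Q\int_0^1(1-t)e^{tr}dt$. This factor is at most $\max\{\tilde P,\tilde Q\}$, which is at most $Cp(z)e^{-c|u|^2}$ on $\Omega_\sigma$. It converges almost everywhere to $\frac12p(z)\,\mathcal N(u;0,G^{-1})$.

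Outside $\Omega_\sigma$, the integrand is at most $\tilde P+C\tilde Q\,(1+|z|^2+|u|^2)$. Since $p$ has all moments, this region contributes $o(\beta)$. By Proposition 2(b),

$$
\frac{\Delta_\beta}\beta\ \longrightarrow\ \frac12\int p(z)\,\mathbb E_{u\sim\mathcal N(0,G^{-1})}\,r_1^2\ dz=\mathcal E(p,f)+\frac12\int(m-m_*)^\top G\,(m-m_*)\,p.
$$

The last equality is the Hermite decomposition of $r_1$, with

$$
m_*=G^{-1}\big(\nabla\log p-\tfrac34\operatorname{tr}_GT\big),\qquad(\operatorname{tr}_GT)_k=\sum_{i,j}(G^{-1})_{ij}T_{ijk}.
$$

Since $m_*\in L^2(p)$, it is an $L^2(p)$-limit of bounded fields. Letting $m$ approach $m_*$ slowly enough as $\beta\to0$ completes the proof. ∎

### A.5 Rigidity

**Proof of Proposition 1:** We first recall why $G$ is a polynomial, a classical fact about Killing tensors. Write $G_{vw}=v^\top Gw$. Expanding $T(z;v+tw)=0$ in powers of $t$ gives

$$
\partial_wG_{vv}=-2\partial_vG_{vw},\qquad\partial_vG_{ww}=-2\partial_wG_{vw},\qquad\partial_wG_{ww}=0.
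$$

Hence $\partial_w^2G_{vv}=\partial_v^2G_{ww}$ and $\partial_w^3G_{vv}=0$. So $G$ agrees almost everywhere with a polynomial. By the hypothesis on the determinant, this polynomial is positive definite everywhere.

Along almost every segment, $g$ has constant speed. By continuity, for all $z$ and $z_0$,

$$
|g(z)-g(z_0)|^2\le(z-z_0)^\top G(z_0)(z-z_0).\tag{18}
$$

We now compare volumes. Let $E_R$ be the closed ellipsoid on which the right side is at most $R^2$, and put $j=\sqrt{\det G}$. By (18), $g(E_R)$ lies in the closed ball of radius $R$ around $g(z_0)$. Injectivity and the area formula give

$$
\int_{E_R}j=|g(E_R)|\le|B_R|=j(z_0)\,|E_R|.
$$

So the averages of $j$ over $E_R$ stay bounded as $R\to\infty$. Since $j^2$ is a polynomial, $j$ is constant. Equality then holds above, and the compact set $g(E_R)$ is the whole ball.

Suppose that (18) were strict at some $z$. For a suitable $R$, an open set outside $E_R$ would also map into this ball, contradicting the area formula. So (18) is an equality.

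The map $g$ is onto, so we may choose $z_0$ with $g(z_0)=0,e_1,\dots,e_d$ in turn. This shows that $|g|^2$ and all components of $g$ are quadratics. Hence $g$ is affine. ∎

**Proof of Theorem 2:** Suppose that the statement fails for some $\eta$. Then there are $\varepsilon_k\to0$ and maps $F_k$ satisfying the hypotheses with $\varepsilon_k$. For each $k$, there are models with $\beta\to0$ that are within $\varepsilon_k\beta$ of the optimum and have $\operatorname{err}>\eta$.

For large $k$, the pair $(p_0,F_k)$ is a competitor. By Theorem 1, a subsequence of these models converges to an exact model $(p_k,f_k)$ of energy at most $2\varepsilon_k$. Let $G_k$ be its metric. Put $\phi_k=F_k^{-1}\circ f_k$ and $Z_k=\phi_k^{-1}(S)$, so that $Z_k\sim p_k$. Convergence of the encoders gives

$$
\inf_{A,a}\ \mathbb E\min\big\{1,\ |Z_k-AS-a|+|G_k(Z_k)^{-1}-A\Lambda^{-1}A^\top|\big\}\ge\eta.\tag{19}
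$$

By the chain rule,

$$
G_k=D\phi_k^\top\big(\Lambda+O(\varepsilon_k)\big)D\phi_k.
$$

By (A3), the $\phi_k$ are uniformly Lipschitz on each ball. They push $p_k$ to $p_0$, so $\phi_k(0)$ is bounded. Along a subsequence, $p_k\to p\in\mathcal P$ and $\phi_k\to\phi$ locally uniformly, and $\phi$ pushes $p$ to $p_0$.

The $G_k$ are locally uniformly bounded. The energy bound therefore shows that their symmetrized gradients tend to zero in $L^2_{\rm loc}$. Lemma 3, applied after a cutoff, bounds $G_k$ in $W^{1,2}_{\rm loc}$. By Rellich's theorem, we may assume that $G_k\to G$ in $L^2_{\rm loc}$, and $G$ has $T=0$.

Put $g=\Lambda^{1/2}\phi$. Weak lower semicontinuity gives $Dg^\top Dg\preceq G$. Passing to the limit in the determinant identity for exact models gives

$$
\sqrt{\det G}=\frac{p\,\sqrt{\det\Lambda}}{p_0(\phi)}.
$$

By Lemma 2, $G=Dg^\top Dg$ and $g$ is injective outside a null set. By Proposition 1, $\phi$ is affine.

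Write $\phi^{-1}(s)=As+a$. Then $AS+a$ has density $p\in\mathcal P$, and $G^{-1}=A\Lambda^{-1}A^\top$. Since $S=\phi_k(Z_k)$ and $p_k\to p$ in $L^1$, we have $Z_k-AS-a\to0$ and $G_k(Z_k)\to G$ in probability. This contradicts (19). ∎
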